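# One Prompt for Almost Every Transformer: Universal Approximation Without Knowing the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a prompt be written for the model that will read it? Existing universal approximation theorems for prompting compute the prompt from the weights, even when those weights are random. We show that the prompt can be chosen first. For every continuous function $f$ on a compact set, we construct a sequence of prompts $P_f$ over a fixed finite vocabulary such that
$$\frac{G(P_f,x)-G(P_0,x)}{G(P_1,x)-G(P_0,x)}\longrightarrow f(x)$$
uniformly in $x$, for almost every transformer $G$. Here $P_0$ and $P_1$ are the prompts for the constant functions, and $G$ is a causal pre-norm decoder of any depth at least two and any width above a small threshold. The weights only select the shape of a smoothing kernel, and this shape disappears in the limit. Without positional encodings, the same prompts serve models of every admissible size. For Hölder targets their length is then polynomial in the inverse error, with an exponent set by the intrinsic dimension. We also give two settings in which a single output suffices up to an affine calibration, and we prove that the one-layer random model of Hsu and Lai admits no such prompts.

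## 1 Introduction

A prompt is often described as a program for a frozen transformer. Approximation theory supports this description: suitably constructed transformers can be prompted to approximate any Lipschitz or smooth function (Wang et al., 2023; Petrov et al., 2024; Hu et al., 2025; Nakada et al., 2025). Hsu and Lai (2026) removed the need for constructed weights. They proved that a single random attention layer almost surely admits a soft prompt under which it reproduces the Nadaraya-Watson kernel estimator.

Their prompt, however, is obtained by applying the pseudoinverse of a matrix built from the realized weights. A new random seed requires a new prompt. Their motivating question, whether a behavior belongs to the prompt, the architecture or the weights, therefore has a sharper form:

> Can one prompt, written with no information about the weights, make almost all transformers compute the same function?

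A positive answer reverses the usual quantifiers, from "for almost all weights there is a prompt" to "there is a prompt for almost all weights". Some calibration has to be allowed. With a Gaussian readout, the output is a centered Gaussian given the other weights, so it lies within $\varepsilon$ of a prescribed nonzero value with probability $O(\varepsilon)$.

Subject to calibration, we answer the question positively. The idea is that a kernel smoother is consistent for nearly any kernel, so there is no need to force the network to produce a Gaussian one. We arrange for the architecture to compare the query with a list of sites, and we accept whichever kernel the weights apply to the comparisons.

Our results are the following.

1. We construct prompts over a vocabulary of $6d_{\rm in}+13$ tokens that approximate a given function on every decoder satisfying two nondegeneracy conditions (Theorem 1). The decoder has multi-head causal attention, feedforward layers, residual connections, normalization and optional rotary encodings. Without positional encodings, prompts of length $N$ give error $O(N^{-\alpha/(3d_X+5)})$ for $\alpha$-Hölder functions on a $d_X$-dimensional domain.
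2. We prove that both conditions hold for Lebesgue-almost every choice of weights (Theorem 2). Together with Theorem 1, this is our main result.
3. We remove the two reference prompts when the inverse temperature is logarithmic in the inverse error (Theorem 3). We also remove them for fixed two-layer ReLU transformers with many heads and no normalization (Theorem 4).
4. We show that weight-independent prompting is impossible in the fixed-embedding model of Hsu and Lai, under either calibration (Theorem 5).

### 1.1 Other Related Works

**Random and generic models.** Liu, Andoni and Hsu (2026), following experiments of Zhong and Andreas (2024), show that a random transformer almost surely simulates any sufficiently small one through a suitable input embedding. Lewandowski et al. (2026) train codebooks under which untrained language models execute a universal rewriting system. Englert and Lazić (2022) reprogram random two-layer networks through their inputs. In each case the embedding, codebook or program is fitted to the realized weights. Gaier and Ha (2019) search empirically for architectures that perform well regardless of a shared weight, and Zou et al. (2023) observe that adversarial suffixes transfer between trained models. We know of no earlier universal approximation theorem for prompts that are independent of the weights.

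**Hard prompts.** Qiu et al. (2025) prove Turing completeness of hard prompts for one constructed transformer. Yu et al. (2026) show that long hard prompts can make the answer nearly independent of the query. This is consistent with Theorem 1, where the raw output tends to a constant and $f$ is carried by a polynomially small correction.

**Borrowed techniques.** Normalizing a causal average to cancel its factor $1/t$ is the layer-norm hash of Merrill and Sabharwal (2024). Chiang and Cholak (2022) use exact normalization and logarithmically scaled logits. Correcting an output by a reference prompt appears in contextual calibration (Zhao et al., 2021) and classifier-free guidance (Sanchez et al., 2023). Lemma 3 is a form of the finite witness theorem of Amir et al. (2023).

### 1.2 Summary of Notation

| Notation | Description |
|---|---|
| $X,\ d_X$ | Domain in $\mathbb R^{d_{\rm in}}$ and its intrinsic dimension |
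| $k$ | $d_{\rm in}+1$ |
| $D,\ H$ | Depth and number of heads |
| $d_{\rm h},\ d_{\rm head},\ d_{\rm ff}$ | Hidden, head and feedforward dimensions |
| $\mathbb S$ | Unit sphere of $\mathbb R^{k+1}$ |
| $\beta,\ \Theta$ | Inverse temperature and rotary matrix |
| $\alpha,\ L$ | Hölder exponent and constant |
| $h$ | Kernel bandwidth |

We identify $\mathbb R^j$ with the span of the first $j$ coordinates of $\mathbb R^{d_{\rm h}}$. Vector norms are Euclidean unless indicated.

## 2 Preliminaries

### 2.1 Architecture

Let $\rho(v)=v/\|v\|$ and $\rho(0)=0$. This is RMS normalization, with its gains absorbed into the adjacent matrices. From input tokens $r_t^0\in\mathbb R^{d_{\rm h}}$, layer $\ell=1,\dots,D$ computes
$$\lambda^{\ell a}_{ts}=\big\langle \Theta^{t-s}W_Q^{\ell a}\rho(r_t^{\ell-1}),\,W_K^{\ell a}\rho(r_s^{\ell-1})\big\rangle,$$
$$\delta_t^\ell=\sum_{a=1}^H W_O^{\ell a}W_V^{\ell a}\,\frac{\sum_{s\le t}e^{\beta\lambda^{\ell a}_{ts}}\rho(r_s^{\ell-1})}{\sum_{s\le t}e^{\beta\lambda^{\ell a}_{ts}}},\qquad r_t^\ell=B_\ell(r_t^{\ell-1}+\delta_t^\ell).$$
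Here $\beta>0$, and $\Theta$ is a fixed orthogonal matrix on $\mathbb R^{d_{\rm head}}$. The choice $\Theta=I$ means no positional encoding. The feedforward block is
$$B_\ell(v)=v+F_\ell(\rho(v)),\qquad F_\ell(v)=U_\ell\big(\varphi(w_{\ell i},v)\big)_{i\le d_{\rm ff}}.$$
Its units are either plain, $\varphi(w,v)=\sigma(\langle w,v\rangle)$, or gated, $\varphi((w,w'),v)=\sigma(\langle w,v\rangle)\langle w',v\rangle$. The output is $\langle w_{\rm out},\rho(r^D_{\rm last})\rangle$.

The *weights* are all the attention matrices, together with $U_\ell$, $w_{\ell i}$ and $w_{\rm out}$. The embedding is fixed. As in Hsu and Lai, a query is embedded as $x_{\rm emb}=(x,1,0,\dots,0)$, and we write $\bar x=\rho(x_{\rm emb})\in\mathbb R^k$. The vocabulary is
$$\mathcal V=\{0\}\cup\{\pm e_i,\ (\pm e_i\pm e_{i+1})/\sqrt2:\ i\le k+1\},$$
with indices taken modulo $k+1$. We call the zero token the *blank*.

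### 2.2 Problem Setup

A prompt $P$ is a sequence of tokens with one slot for the query, and $G(P,x)$ denotes the output when the slot holds $x_{\rm emb}$. Prompt tokens may follow the slot. We seek prompts $P_{f,h}$, independent of the weights, for which
$$\widehat f_h(x)=\frac{G(P_{f,h},x)-G(P_{0,h},x)}{G(P_{1,h},x)-G(P_{0,h},x)}\tag{1}$$
converges to $f$ as $h\to0$. This decoding rule has no parameters and is the same for every function and every model.

### 2.3 Outline of Proof Strategy

A blank has a zero query vector, so in the first layer it attends uniformly, whatever the weights are. If the earlier prompt tokens sum to $-z$, it receives a linear image of $\bar x-z$. Normalization keeps only the direction. Each blank therefore carries an unknown function of the direction of $\bar x-z$, and this function is the same for all blanks.

A long initial run of blanks makes the contributions of later tokens additive. The output then contains a convolution of the unknown function with a measure that we choose. Finite differences in a spare coordinate turn the unknown function into an integrable kernel, and (1) becomes a Nadaraya-Watson ratio. It remains to prove that the kernel generically has nonzero integral.

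**Assumption 1 (Domain).** $X$ is compact and can be covered by $O(t^{-d_X})$ balls of radius $t$, for $0<t\le1$.

**Assumption 2 (Function class).** $f:X\to[-1,1]$ is continuous. When rates are stated, it is $\alpha$-Hölder with constant $L$, where $0<\alpha\le1$.

**Assumption 3 (Architecture).** $D\ge2$, $\ \min(d_{\rm h},d_{\rm ff})\ge2k+2$ and $Hd_{\rm head}\ge k+1$. The activation $\sigma$ is real analytic, vanishes at $0$, and is neither even nor odd.

GELU, SiLU and SwiGLU all qualify.

## 3 Deterministic Weights

### 3.1 Prompting Produces a Convolution

For $u\in\mathbb S$, define
$$A=\sum_aW_O^{1a}W_V^{1a},\qquad b^1(u)=F_1(\rho(Au)),\qquad b^\ell(u)=B_\ell(b^{\ell-1}(u)).$$
Also put $q^0=e_1$ and $q^\ell=B_\ell(q^{\ell-1})$. These will be the limiting states of a blank and of the last token.

**Condition 1 (Regularity).** $A$ is injective on $\mathbb R^{k+1}$, and none of the vectors $b^\ell(u)$ and $q^\ell$ is zero.

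Let $G_\infty=\langle w_{\rm out},\rho(q^D)\rangle$, and let $g_\ell$ be the gradient of $v\mapsto\langle w_{\rm out},\rho(B_D\circ\dots\circ B_\ell(v))\rangle$ at $q^{\ell-1}$. Writing $\hat b^\ell=\rho\circ b^\ell$, define the *response function*
$$\Psi(u)=\sum_{\ell=2}^D\sum_{a=1}^H\big\langle g_\ell,W_O^{\ell a}W_V^{\ell a}\hat b^{\ell-1}(u)\big\rangle\int_{\mathbb T}e^{\beta\langle TW_Q^{\ell a}\rho(q^{\ell-1}),\,W_K^{\ell a}\hat b^{\ell-1}(u)\rangle}\,dT.\tag{2}$$
Here $\mathbb T$ is the compact group generated by $\Theta$, with its Haar probability measure. Under Condition 1, $\Psi$ is smooth. We extend functions on $\mathbb S$ to $\mathbb R^{k+1}\setminus\{0\}$ by homogeneity of degree zero.

The powers of $\Theta$ equidistribute in $\mathbb T$. By Arzelà-Ascoli, there is a nonincreasing function $\omega(m)\to0$ such that the average of any 1-Lipschitz function over $m$ consecutive powers is within $\omega(m)$ of its integral. This function depends only on $\Theta$, and we take $\omega=0$ when $\Theta=I$.

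Given *sites* $z_j\in\mathbb R^{k+1}$ with nonzero last coordinate, and multiplicities $m_j\ge1$, consider the input
$$\underbrace{0,\dots,0}_{N},\ x_{\rm emb},\ \text{moves},\ \underbrace{0,\dots,0}_{m_1},\ \text{moves},\ \underbrace{0,\dots,0}_{m_2},\ \dots,\ e_1.\tag{3}$$
The *moves* are nonzero tokens of $\mathcal V$, chosen so that all moves preceding the $j$-th run sum to $-z_j$. Let $n$ count the tokens after the first $N$, and let $n_0$ count the nonblank tokens.

**Lemma 1 (Additivity).** Assume Condition 1. There is a constant $C$, depending on the weights but not on $\beta$, $x$ or the prompt, with the following property. If $\Gamma=Ce^{C\beta}$ and $N\ge\Gamma n$, then
$$\Big|G(P,x)-G_\infty-\frac1N\sum_jm_j\Psi(\bar x-z_j)\Big|\le\frac\Gamma N\Big(n_0+n\,\omega(\min_jm_j)+\frac{n^2}N\Big).$$

*Proof.* In this proof $O(\cdot)$ hides factors of the form $Ce^{C\beta}$. By causality and $\sigma(0)=0$, the first $N$ states are zero in every layer. Each contributes $1$ to every later softmax denominator and nothing to the numerator. All $\lambda^{\ell a}_{ts}$ are bounded, so for $t>N$,
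$$\delta_t^\ell=\frac1N\sum_a\sum_{N<s\le t}e^{\beta\lambda^{\ell a}_{ts}}W_O^{\ell a}W_V^{\ell a}\rho(r_s^{\ell-1})+O(n^2/N^2)=O(n/N).\tag{4}$$

Consider a blank at position $t$ in the $j$-th run, and put $u_j=\rho(\bar x-z_j)$. Its first-layer logits vanish and the moves are unit vectors, so $\delta_t^1=A(\bar x-z_j)/t$ exactly. Hence $r_t^1=b^1(u_j)+O(n/N)$. Each $B_\ell$ is Lipschitz near the compact set $b^{\ell-1}(\mathbb S)$. Induction using (4) gives
$$r_t^\ell=b^\ell(u_j)+O(n/N).$$
The same induction gives $r^\ell_{\rm last}=q^\ell+O(n/N)$.

The output is a smooth function of $(\delta^1_{\rm last},\dots,\delta^D_{\rm last})$ near zero. Taylor's theorem yields
$$G(P,x)=G_\infty+\sum_\ell\langle g_\ell,\delta^\ell_{\rm last}\rangle+O(n^2/N^2).$$
Now insert (4). Nonblank tokens contribute $O(n_0/N)$, because their normalized states are bounded. Blanks contribute nothing when $\ell=1$. For $\ell\ge2$, replacing the states of the blanks and of the last token by their limits costs $O(n^2/N^2)$. Finally, replacing the average of rotations along the $j$-th run by the Haar integral costs $O(m_j\omega(m_j)/N)$. What remains is $N^{-1}\sum_j m_j\Psi(u_j)$. ∎

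The function $\Psi$ does not decay, so we localize it by differencing. For smooth $\Phi$ on $\mathbb S$ and $v\in\mathbb R^k$, set
$$c_i=(-1)^i2^{-7k}\binom{7k}{i},\qquad K_\Phi(v)=\sum_{i=0}^{7k}c_i\,\Phi(v,2i-1),\qquad \mathcal L(\Phi)=\int_{\mathbb R^k}K_\Phi .$$

**Lemma 2 (Localization).** $\mathcal L$ is a bounded linear functional for the $C^{7k}(\mathbb S)$ norm. Let $0<\tau\le1$, and let $Z$ be a subset of a translate of $\tau\mathbb Z^k$ that contains all points of that translate of norm at most $1/\tau$. Then, with constants depending only on $\Phi$ and $k$,
$$\tau^k\sum_{v\in Z}K_\Phi(v)=\mathcal L(\Phi)+O(\tau^{6k}),\qquad \tau^k\sum_{v\in Z}(1+\|v\|)\,|K_\Phi(v)|=O(1).$$

*Proof.* The nodes $2i-1$ are nonzero, so $K_\Phi$ is smooth. For $\|v\|\ge1$, it is a constant multiple of a weighted average of $\partial_y^{7k}\Phi(v,y)$ over $y\in[-1,14k-1]$. This derivative is homogeneous of degree $-7k$. Therefore
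$$|K_\Phi(v)|\le C\|\Phi\|_{C^{7k}}(1+\|v\|)^{-7k}.$$
This proves the boundedness of $\mathcal L$ and the second estimate.

The same argument applies to every derivative of $K_\Phi$, so its Fourier transform decays faster than any power. By Poisson summation, the normalized sum over the whole translate is $\mathcal L(\Phi)+O(\tau^{6k})$. Points of norm greater than $1/\tau$ contribute $O(\tau^{6k})$ in absolute value. ∎

### 3.2 Universal Approximation

**Condition 2 (Nonzero kernel mass).** $\kappa:=\mathcal L(\Psi)\ne0$.

We take bandwidths from the sequence $h=(\sqrt2-1)^{6kp}$, $p=1,2,\dots$

**Theorem 1 (Weight-independent universal approximation).** Under Assumptions 1–3, there are prompts $P_{f,h}$ over $\mathcal V$, depending only on $X,f,h$ and $\Theta$, with the following property. For every $G$ satisfying Conditions 1 and 2, $\widehat f_h\to f$ uniformly on $X$. For Hölder $f$ and $h\le h_0$,
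$$\sup_{x\in X}|\widehat f_h(x)-f(x)|\le C(1+L)h^\alpha,$$
where $C$ and $h_0$ depend on $G$ and $X$ but not on $f$. If $\Theta=I$, the prompts do not depend on the size of the model and have length $O(h^{-3d_X-5})$.

*Proof.* **Construction.** Let $\tau=h^{1/(6k)}$. Let $\Xi$ be the set of points of $h\tau\mathbb Z^k$ within distance $h/\tau$ of $\{\bar x:x\in X\}$. Covering the latter set by balls of radius $h/\tau$ gives $|\Xi|=O(h^{-d_X}\tau^{-2k})=O(J)$, where $J=\lceil h^{-d_X-1/3}\rceil$.

For $\xi\in\mathbb R^k$, choose $x'\in X$ with $\bar x'$ nearest to $\xi$, and put $\tilde f(\xi)=f(x')$. The map $x\mapsto\bar x$ is bi-Lipschitz on $X$, so $\|x'-x\|=O(\|\xi-\bar x\|)$ for every $x\in X$.

Let $M$ be the least integer with $M\ge Jh^{-3}$ and $\omega(M)\le h/J$, and let $N=\lceil J^2M/h\rceil$. We define $P_{f,h}$ by (3), with sites and multiplicities
$$z_{\xi,i}=(\xi,-(2i-1)h),\qquad m_{\xi,i}=\big\lfloor M(2+c_i\tilde f(\xi))\big\rfloor\in[M,3M],$$
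for $\xi\in\Xi$ and $0\le i\le7k$.

These sites can be reached exactly with tokens of $\mathcal V$. If $\eta$ is a positive integer power of $\sqrt2-1$, then $\eta=a+a'\sqrt2$ for integers satisfying $|a|+|a'|\sqrt2=1/\eta$. The vector $\sqrt2e_i$ is a sum of two tokens, so $\pm\eta e_i$ is a sum of at most $2/\eta$ tokens. We apply this with $\eta=h\tau$ in the first $k$ coordinates and $\eta=h$ in the last. Each site then costs $O((h\tau)^{-2})$ moves, and
$$n_0=O(J(h\tau)^{-2}),\qquad n=O(JM).$$
In particular $n/N\to0$. When $\Theta=I$, the total length is $O(J^3h^{-4})=O(h^{-3d_X-5})$.

**Error bound.** Put $v_\xi=(\bar x-\xi)/h$. By homogeneity, $\Psi(\bar x-z_{\xi,i})=\Psi(v_\xi,2i-1)$. Apply Lemma 1 to $P_{f,h}$ and $P_{0,h}$ and subtract. Including the rounding of the multiplicities, we obtain
$$\frac{N\tau^k}{M}\big(G(P_{f,h},x)-G(P_{0,h},x)\big)=\tau^k\sum_{\xi\in\Xi}\tilde f(\xi)K_\Psi(v_\xi)+O\Big(\frac{\tau^kn_0+J}{M}+J\omega(M)+\frac{J^2M}N\Big).$$
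The error is $O(h)$, by the choice of $M$ and $N$ and because $k\ge2$.

The points $v_\xi$ form a set $Z$ as in Lemma 2, and $\tau^{6k}=h$. Moreover, $|\tilde f(\xi)-f(x)|=O(Lh^\alpha(1+\|v_\xi\|))$. The right side therefore equals
$$\kappa f(x)+O((1+L)h^\alpha).$$
For $f\equiv1$ it equals $\kappa+O(h)$. Dividing proves the rate.

If $f$ is only continuous, then for each $\varepsilon>0$ there is $L_\varepsilon$ with $|f(x)-f(x')|\le\varepsilon+L_\varepsilon\|x-x'\|$. The same computation gives error $O(\varepsilon+(1+L_\varepsilon)h)$, which proves uniform convergence. ∎

**Remark 1.** Implementations normalize by $\sqrt{\|v\|^2+\epsilon_0}$ with a small $\epsilon_0>0$. The bound is unchanged if $\epsilon_0\le N^{-5}$. Indeed, a blank after the query enters the first feedforward block with norm $\Omega(h/N)=\Omega(N^{-2})$, so its normalized state changes by $O(1/N)$. The other changes are smaller. For a fixed positive $\epsilon_0$, our argument does not give arbitrarily small error. Theorem 4 treats a model without normalization.

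## 4 Random Transformers

### 4.1 Almost Every Choice of Weights

**Lemma 3 (Finite witnesses).** Let $\mathcal M$ be a real-analytic manifold of dimension less than $p$. Let $\phi_1,\dots,\phi_p$ be analytic on $\mathcal M\times\mathbb R^m$, with $\phi_i(s,\cdot)\not\equiv0$ for every $s\in\mathcal M$. Then for almost every $(w_1,\dots,w_p)$, the functions $\phi_i(\cdot,w_i)$ have no common zero.

*Proof.* Suppose the common zeros of the first $i$ functions lie in countably many connected analytic submanifolds of dimension at most $\dim\mathcal M-i$. Choose a point on each. For almost every $w_{i+1}$, the next function is nonzero at all these points. Its zeros on each submanifold then lie in countably many analytic submanifolds of smaller dimension. After $p$ steps nothing remains. ∎

**Theorem 2 (One prompt for almost every transformer).** Under Assumption 3, for every $\beta>0$ and $\Theta$, Lebesgue-almost every choice of weights satisfies Conditions 1 and 2. Hence, outside one null set of weights, the prompts of Theorem 1 approximate every $f$ satisfying Assumption 2, at the stated rate in the Hölder case.

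In particular, fix any weight distribution with a density, a target $f$, and $\varepsilon,\delta>0$. Then three deterministic prompts give $\sup_X|\widehat f_h-f|\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* **Regularity.** Since $Hd_{\rm head}\ge k+1$, some maximal minor of $A|_{\mathbb R^{k+1}}$ is a nonzero polynomial in the weights. So $A$ is injective on $\mathbb R^{k+1}$ almost everywhere. We claim that, almost everywhere, for every $\ell$,
$$b^\ell(u)\ne t\,b^\ell(u')\qquad\text{for all } u\ne u'\in\mathbb S\text{ and }t\in\mathbb R.\tag{5}$$
The triples $(u,u',t)$ form a manifold $\mathcal M$ of dimension $2k+1$.

Let $v=\rho(Au)$ and $v'=\rho(Au')$, which are distinct unit vectors. The function $w\mapsto\varphi(w,v)-t\varphi(w,v')$ is not identically zero. If $v'\ne-v$, choose $w$ so that only the first term is nonzero. If $v'=-v$, vanishing would make $\sigma$ proportional to its reflection, and so even or odd. By Lemma 3 and $d_{\rm ff}>2k+1$, almost everywhere the vector
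$$\big(\varphi(w_{1i},v)-t\varphi(w_{1i},v')\big)_{i\le d_{\rm ff}}$$
has no zero on $\mathcal M$. A second application, to the $d_{\rm h}$ rows of $U_1$, proves (5) for $\ell=1$.

For $\ell\ge2$, write
$$b^\ell(u)-tb^\ell(u')=b^{\ell-1}(u)-tb^{\ell-1}(u')+U_\ell\,\zeta(u,u',t),$$
where $\zeta$ is analytic and does not involve $U_\ell$. Where $\zeta=0$, the induction hypothesis applies. On the open set where $\zeta\ne0$, apply Lemma 3 to the rows of $U_\ell$. This proves (5), and $t=0$ gives $b^\ell(u)\ne0$.

The vector $q^\ell$ is an affine function of $U_\ell$ that equals $q^{\ell-1}$ at $U_\ell=0$, so it is nonzero almost everywhere. This establishes Condition 1. Likewise, the Jacobian determinant of $B_\ell$ at $q^{\ell-1}$ is a polynomial in $U_\ell$ that equals $1$ at $U_\ell=0$. Each $g_\ell$ is therefore a nonzero linear function of $w_{\rm out}$ for almost all other weights, and $g_\ell\ne0$ almost everywhere.

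**Kernel mass.** None of $b^\ell,q^\ell,g_\ell$ involves the attention matrices of layers $2,\dots,D$. Fix all weights except those of one head in layer 2, in such a way that the properties above hold. By Lemma 2, $\kappa$ is an analytic function of the weights of this head. By Fubini's theorem, it suffices to show that this function is not identically zero.

Suppose it is. Subtracting its value at $W_V=0$ shows that $\mathcal L$ annihilates this head's term in (2), for every choice of the head's weights. Fix a unit vector $e\in\mathbb R^{d_{\rm head}}$ and any $y\in\mathbb R^{d_{\rm h}}$, and choose
$$W_Q\rho(q^1)=e,\qquad W_K=t\,ey^{T},\qquad W_V=ey^{T},\qquad W_O^{T}g_2=e.$$
The head's term becomes
$$\langle y,\hat b^1\rangle\int_{\mathbb T}\exp\big(\beta t\langle Te,e\rangle\langle y,\hat b^1\rangle\big)\,dT.$$
The even moments of $\langle Te,e\rangle$ are positive, because the identity lies in the support of Haar measure. Differentiating $2j$ times at $t=0$ gives $\mathcal L(\langle y,\hat b^1\rangle^{2j+1})=0$ for all $y$ and $j$. Odd powers of linear forms span the odd polynomials, and these are $C^{7k}$-dense among odd smooth functions on a ball. Hence
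$$\mathcal L(\chi\circ\hat b^1)=0\qquad\text{for every odd smooth }\chi.$$

Let $u_0=-e_{k+1}$. By (5), $\hat b^1(u_0)$ lies in neither of the compact sets $-\hat b^1(\mathbb S)$ and $\hat b^1(\{u:u_{k+1}\ge0\})$. Take a smooth $\chi_0\ge0$ that is positive at $\hat b^1(u_0)$ and vanishes on both sets, and put $\chi(v)=\chi_0(v)-\chi_0(-v)$. Then $\chi\circ\hat b^1=\chi_0\circ\hat b^1$ vanishes on the upper hemisphere. Only the node $-1$ contributes to its kernel, so
$$\mathcal L(\chi\circ\hat b^1)=c_0\int_{\mathbb R^k}\chi_0(\hat b^1(v,-1))\,dv>0.$$
This is a contradiction. ∎

**Remark 2 (Regression).** Suppose we observe $m$ uniform samples of a Hölder function on a compact manifold of positive reach, with independent centered noise and labels in $[-1,1]$. The Gaussian Nadaraya-Watson estimator with bandwidth $m^{-1/(2\alpha+d_X)}$ has squared risk $\tilde O(m^{-2\alpha/(2\alpha+d_X)})$ (Hsu and Lai, 2026, proof of Theorem 2). It is $O(m^2)$-Lipschitz, so encoding it by Theorem 1 with $h\asymp m^{-3}$ adds uniform error $O(1/m)$. The minimax rate is thus attained, up to logarithms, by prompts computed from the data without access to the weights.

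### 4.2 A Single Output at Low Temperature

The reference prompt $P_0$ supplies the negative coefficients needed for localization. When attention is sharp, the kernel localizes without them.

**Theorem 3 (Single output, normalized model).** Let Assumptions 1–3 hold with $\Theta=I$, and draw the weights from a distribution with a density. For each $\alpha$ and $\delta>0$ there is $c>0$ with the following property. For every $\beta\ge1/c$ and every $\alpha$-Hölder $f$, there is a deterministic prompt $P$ over $\mathcal V$, of length at most $e^{\beta/c}$, such that with probability at least $1-\delta$,
$$\sup_{x\in X}\Big|\frac{G(P,x)-\mu}{\nu}-f(x)\Big|\le(1+L)e^{-c\beta}.$$
The scalars $\mu$ and $\nu\ne0$ depend on the model but not on $f$ or $x$.

*Proof.* Write (2) as $\Psi=\sum_{\ell,a}\gamma_{\ell a}e^{\beta\lambda_{\ell a}}$, where $\lambda_{\ell a}(u)=\langle y_{\ell a},\hat b^{\ell-1}(u)\rangle$. The functions $\gamma_{\ell a}$ and $\lambda_{\ell a}$ do not depend on $\beta$.

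**A unique peak.** We show that, for almost all weights, $\lambda_{\ell a}(u)$ attains its maximum $\lambda^*$ at a unique triple $(\ell^*,a^*,u^*)$, with $u^*_{k+1}\ne0$ and $\gamma_{\ell^*a^*}(u^*)\ne0$. It suffices to treat standard Gaussian weights.

Given everything except the key matrices, the $y_{\ell a}$ are independent nondegenerate Gaussians. The support function of a compact set is differentiable almost everywhere, and its gradient is then the unique maximizing point. By (5), each head therefore has a unique maximizer $u$. The gradient here is a unit vector, so the level sets of the support function are null. Thus different heads almost surely have different maxima.

Right-multiplying all $W_V^{1a}$ by a rotation of $\mathbb R^{k+1}$ preserves their law and rotates $u^*$. So $u^*$ is uniform on $\mathbb S$, and its last coordinate is almost surely nonzero. Finally, the maximizing triple does not involve the value matrices of layers $\ell\ge2$. Given the other weights, $\gamma_{\ell^*a^*}(u^*)$ is a nondegenerate Gaussian.

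**Localization.** Let $K(v)=\Psi(v,1)+\Psi(v,-1)$, and write $u^*=\rho(v^*,s)$ with $s=\pm1$. Choose an open ball around $v^*$ on which $\gamma_{\ell^*a^*}(\cdot,s)$ is bounded away from zero. Let $K_0(v)$ be the term of the maximizing head at $(v,s)$ on this ball, and zero elsewhere. It has constant sign. By compactness and continuity, for every sufficiently small $\Delta>0$,
$$\sup|K-K_0|=O\big(e^{\beta(\lambda^*-2\Delta)}\big),\qquad |\kappa_0|=\Omega\big(e^{\beta(\lambda^*-\Delta)}\big),\qquad \kappa_0:=\int K_0.$$
Fix a deterministic $\Delta$ that is small enough with probability at least $1-\delta/2$. After discarding a further event of probability $\delta/2$, all weight-dependent constants in this proof and in Lemma 1 have deterministic bounds.

**The prompt.** Choose powers of $\sqrt2-1$ with $h\asymp e^{-\beta\Delta/(2k)}$ and $\tau\asymp e^{-2\beta\Delta}$. Use (3) with sites $(\xi,\pm h)$, for $\xi\in h\tau\mathbb Z^k$ with $\|\xi\|\le2$, and multiplicities $\lfloor M(2+\tilde f(\xi))\rfloor$. Put $v_\xi=(\bar x-\xi)/h$. Counting points and estimating a Riemann sum on a ball give
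$$\tau^k\sum_\xi|K-K_0|(v_\xi)=O(h^{-k}e^{-\beta\Delta})|\kappa_0|=O(e^{-\beta\Delta/2})|\kappa_0|,$$
$$\Big|\tau^k\sum_\xi K_0(v_\xi)-\kappa_0\Big|=O(\tau\beta e^{\beta\lambda^*})=O(\beta e^{-\beta\Delta})|\kappa_0|.$$
Wherever $K_0(v_\xi)\neq0$, we have $\tilde f(\xi)=f(x)+O(Lh^\alpha)$.

The number of sites and the quantities $n_0$, $\Gamma$, $\sup|\Psi|$ and $1/|\kappa_0|$ are all at most $e^{O(\beta)}$. Take $M=\lceil e^{C'\beta}\rceil$ and $N=M^2$, with $C'$ large. The rounding error and the error of Lemma 1 are then negligible, and for some $c'>0$,
$$G(P,x)=G_\infty+\frac{M\kappa_0}{N\tau^k}\Big(2+f(x)+O\big((1+L)e^{-c'\beta}\big)\Big).$$
Taking $c$ small enough finishes the proof. ∎

### 4.3 A Single Output Without Normalization

We next keep the model and its temperature fixed as the error tends to zero. In this subsection, $\rho$ is replaced by the identity, $D=2$, $\beta=1$, $\Theta=I$, and the units are plain ReLUs with $d_{\rm ff}=4d_{\rm h}$. All weights are independent centered Gaussians with variance equal to the reciprocal of the fan-in. Prompt tokens may be arbitrary vectors of $\mathbb R^k$.

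**Theorem 4 (Single output, unnormalized model).** For every continuous $f:X\to[-1,1]$ on a compact set, there are deterministic soft prompts $P_h$, of length and token norm polynomial in $1/h$, with the following property. Suppose $d_{\rm h}\ge d_0(k,\delta)$ and $H\ge e^{Ck}\log(2/\delta)$, where $0<\delta<1$ and $C$ is an absolute constant. Then with probability at least $1-\delta$, there are scalars $\mu_h$ and $\nu_h\ne0$, independent of $f$, such that
$$\frac{G(P_h,\cdot)-\mu_h}{\nu_h}\longrightarrow f\quad\text{uniformly as }h\to0.$$

*Proof.* Let $\psi=B_1$, which is now positively homogeneous. Let $A_+$ be the sum of $W_O^{1a}W_V^{1a}$ over the first-layer heads with $\langle W_Q^{1a}e_1,W_K^{1a}e_1\rangle>0$. Almost surely none of these inner products vanishes, $e_1+A_+e_1\ne0$, and $A$ is injective on $\mathbb R^k$.

Put $q=\psi(e_1+A_+e_1)$ and $y_a=(W_K^{2a})^TW_Q^{2a}q$. To second-layer head $a$, associate the three numbers
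$$\langle y_a,q\rangle,\qquad\max_{u}\langle y_a,\psi(u)\rangle,\qquad\max_u\langle y_a,\psi(Au)\rangle,\tag{6}$$
where $u$ ranges over unit vectors of $\mathbb R^k$. Call the head *local* if all three are negative.

**A local head exists.** Let $E$ be the span of $\mathbb R^k$, $A\mathbb R^k$ and $A_+e_1$. It has dimension at most $2k+1$ and is independent of $\psi$. Let $y_0=U_1\mathbf 1/\|U_1\mathbf 1\|$. For a fixed unit vector $v$, the law of large numbers gives $\langle y_0,\psi(v)\rangle\to(2\pi)^{-1/2}$ in probability as $d_{\rm h}\to\infty$. The spectral norms of the two feedforward matrices tend to $3$ and $3/2$. Using a finite net, we conclude that for $d_{\rm h}\ge d_0$, with probability at least $1-\delta/2$, the map $\psi$ is 6-Lipschitz and $\langle y_0,\psi(v)\rangle\ge\|v\|/3$ on $E$.

Condition on such a first layer. The directions of the $y_a$ are independent and uniform, so we may compute with a standard Gaussian $y=ty_0+y_\perp$. The Sudakov-Fernique inequality gives
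$$\mathbb E\sup_{v\in E,\ \|v\|\le1}\langle y_\perp,\psi(v)\rangle\le6\sqrt{2k+1}.$$
With probability at least $1/2$ the supremum is at most twice this bound. If also $t<-36\sqrt{2k+1}$, the head is local. Each head is thus local with probability at least $e^{-Ck}$, and some head is local with probability at least $1-\delta/2$. The support function argument of Theorem 3 shows that almost surely no number in (6) is zero.

**The prompt.** Extend $f$ continuously to $\mathbb R^{d_{\rm in}}$ with values in $[-1,1]$. Let $\xi$ range over the points of $h^2\mathbb Z^{d_{\rm in}}$ within distance $1$ of $X$, and put $z_\xi=(\xi,1)$. Let $R$ bound the norms of $x_{\rm emb}$, of $z_\xi$ and of their differences, for all $h$. Set
$$M=\lceil1/h\rceil,\qquad N=\lceil h^{-2d_{\rm in}-2}\rceil,\qquad\Lambda=N/h.$$
The input consists of the following, in order:

1. $N$ blanks.
2. A *guard* triple $(p,0,-p)$ for each $p$ in an $h$-net, of size $O(h^{-d_{\rm in}})$, of the sphere of radius $2R$ in $\mathbb R^k$.
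3. The query.
4. For each $\xi$, the token $-z_\xi$, then $\lfloor M(2+f(\xi))\rfloor$ blanks, then the token $z_\xi$.
5. The last token $\Lambda e_1$.

There are $o(N)$ tokens after the first $N$. Call a quantity *negligible* if it is $O(e^{-c/h})$ for some $c>0$. This property survives multiplication by powers of $N$ and $\Lambda$.

**First layer.** A nonblank token $p$ other than the last has $1\le\|p\|\le2R$, and acquires the state $\psi(p)+o(1)$. A blank at position $t$ with running sum $v$ acquires exactly $\psi(Av)/t$.

For the last token, in each head some guard has a logit exceeding all those of parts 3 and 4 by $\Omega(\Lambda)$. Its state is therefore independent of $x$ and $f$, up to a negligible term. Its logits on itself have order $\Lambda^2$, so this state is $\Lambda(q+o(1))$.

**Heads that are not local.** Consider the first positive number in (6). If it is the first, the last token's logit on itself has order $\Lambda^2$ and dominates. If it is the second, a nonblank guard exceeds every logit of parts 3 and 4 by $\Omega(\Lambda)$. If it is the third, a guard blank exceeds them by $\Omega(1/h)$. In each case parts 3 and 4 receive negligible attention. Such a head's output is independent of $x$ and $f$, up to a negligible term.

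**Local heads.** Here the softmax denominator is $N(1+o(1))$. Only the blanks of part 4 contribute more than a negligible amount to the numerator. With $v=(x-\xi)/h$, such a blank has state $(1+o(1))(h/N)\psi(Av)$ and logit $(1+o(1))\langle y_a,\psi(Av)\rangle\le-c\|v\|$. The points $v$ lie on a lattice of spacing $h$. By dominated convergence of Riemann sums, the head's weighted average of states is, uniformly in $x$,
$$\frac{Mh^{1-d_{\rm in}}}{N^2}\big((2+f(x))I_a+o(1)\big),\qquad I_a=\int_{\mathbb R^{d_{\rm in}}}e^{\langle y_a,\psi(Av)\rangle}\psi(Av)\,dv.$$
We have $I_a\ne0$, since $\langle y_a,I_a\rangle<0$.

**Readout.** The input to the last feedforward block is $\Lambda(q'+o(1))$, where
$$q'=q+\sum_{a:\ \langle y_a,q\rangle>0}W_O^{2a}W_V^{2a}q.$$
Almost surely no preactivation vanishes at $q'$. For small $h$, this block and the readout therefore act as one fixed linear functional $g$, which is almost surely nonzero. It does not involve the value matrices of local heads. Hence
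$$\nu_h=\frac{Mh^{1-d_{\rm in}}}{N^2}\sum_{a\text{ local}}\langle g,W_O^{2a}W_V^{2a}I_a\rangle$$
is almost surely nonzero. Collecting the terms independent of $x$ and $f$ into $\mu_h$ gives $G(P_h,x)=\mu_h+\nu_h(f(x)+o(1))$. ∎

## 5 The One-Layer Model Requires Its Weights

Consider the random attention model of Hsu and Lai, with fixed embedding and decoding. In their notation, $W=W_QW_K^T/\sqrt{d_{\rm h}}$, the vector $w_V$ is the last column of $W_V$, and the three matrices have independent centered Gaussian entries, identically distributed within each matrix. A soft prompt $P=(p_i)$ gives the output
$$G(P,x)=\frac{Y_P(x)+e^{Q(x)}l(x)}{Z_P(x)+e^{Q(x)}},$$
where
$$Z_P(x)=\sum_ie^{x_{\rm emb}^TWp_i},\qquad Y_P(x)=\sum_ie^{x_{\rm emb}^TWp_i}\langle w_V,p_i\rangle.$$
The quadratic $Q(x)=x_{\rm emb}^TWx_{\rm emb}$ and the affine function $l(x)=\langle w_V,x_{\rm emb}\rangle$ come from the query attending to itself.

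**Theorem 5 (No weight-independent prompts in one layer).** Let $X$ be the unit circle. Let $\Phi:\mathbb R^3\to\mathbb R$ be semialgebraic, for instance the first coordinate, or the ratio in (1) extended by zero. For every $\delta>0$ there are a smooth $f$ and an $\varepsilon>0$ with the following property. For every width and any three deterministic soft prompts $P,P',P''$, the probability that some affine function of $\Phi(G(P,\cdot),G(P',\cdot),G(P'',\cdot))$ is uniformly within $\varepsilon$ of $f$ is at most $\delta$.

*Proof.* Take an integer $m\ge\max(7,6/\delta)$, and let $O$ be the rotation by $2\pi/m$. Choose $J=78$ points $x_j\in X$ with disjoint orbits. Let $\zeta_i\in\mathbb R^{6J}$ list the values of $Y$ and $Z$, for the three prompts, at the points $O^ix_j$. Rotating the first two rows of $W_Q$ preserves the law of the weights, so every $\zeta_i$ has the law of $\zeta_0$.

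The calibrated outputs at the points $O^ix_j$ form a vector $\mathcal T(\zeta_i,\theta_i)\in\mathbb R^J$. Here $\theta_i\in\mathbb R^{11}$ lists the coefficients of $Q\circ O^i$, of $l\circ O^i$ and of the calibration. The map $\mathcal T$ does not depend on $i$, on the width or on the prompts.

The set
$$\mathcal Z=\big\{(\mathcal T(\zeta,\theta_1),\dots,\mathcal T(\zeta,\theta_7)):\ \zeta,\theta_1,\dots,\theta_7\big\}\subset\mathbb R^{7J}$$
is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, definable maps and closures do not increase dimension (van den Dries, 1998). So $\overline{\mathcal Z}$ has dimension at most $6J+77<7J$, and it is a null set.

Choose $f_1,\dots,f_m\in[-1,1]^J$ so that no seven of them form a point of $\overline{\mathcal Z}$. Let $f$ be smooth with $f(O^ix_j)=(f_i)_j$. For small enough $\varepsilon$, at most six of the events
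$$\mathcal A_i=\{\exists\theta:\ \|\mathcal T(\zeta_0,\theta)-f_i\|_\infty\le\varepsilon\}$$
can occur together. Successful approximation implies each of these events with $\zeta_i$ in place of $\zeta_0$. Its probability is therefore at most $\min_i\mathbb P(\mathcal A_i)\le6/m\le\delta$. ∎

## 6 Conclusion

For causal pre-norm decoders with at least two layers, a function can be encoded in a prompt once and then approximated on almost every model. Uniform attention and normalization compare the query with the sites, and the weights contribute a kernel whose shape does not affect the limit. Hsu and Lai asked whether depth, feedforward layers, masking and normalization add power when prompting random weights. Theorems 2 and 5 exhibit a capability that the full decoder has and their one-layer model lacks.

These are statements about expressivity. The prompts are long, the signal is polynomially small, and the constants depend on the weights. We also assume a known embedding with a zero token, no bias terms and, in Theorems 1–3, exact normalization.

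**Future work.** We do not know whether one output can suffice for a fixed normalized model at a fixed temperature, or whether the prompt can lie entirely before the query. Unknown embeddings and sequence-valued queries are also open. Finally, the exponent $3d_X+5$ has not been optimized, and a lower bound would measure what ignorance of the weights costs in prompt length.
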